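\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Limits of Stabilization of Linear Systems\\ under DoS Attacks on the Input Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Denial-of-Service (DoS) a discrete-time linear plant can withstand on the channel from the controller to the actuator. The actuator applies zero input when a packet is blocked. The attacker may block $\Pi_d+\nu_d\tau$ packets in any $\tau$ consecutive steps, at any frequency.
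First, for plants without eigenvalues on the unit circle, we characterize the exact threshold $\nu^*$ for $\nu_d$ in terms of norms. Below it, one static state feedback is stabilizing for every offset $\Pi_d$. Above it, for a suitable offset, one attack rule that observes the state defeats every controller. For observable plants of this class, we also find the threshold when the output is quantized and both channels are blocked together.
Next we prove that $\nu^*\le 4r/n_+$ for a plant with $r$ inputs and $n_+$ real eigenvalues larger than one. A stabilizable single-input plant whose $n$ unstable eigenvalues are real and positive therefore has $1/n\le\nu^*\le4/n$, however weak the instability or fast the sampling.
Finally, we show that the supremum of $\nu^*$ over these plants with $n=2$ is $0.7821\ldots$, and that it is approached under fast sampling.
\end{abstract}

\section{Introduction}
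A controller that is connected to its plant through a network uses two channels, one for measurements and one for inputs. A DoS attacker can block either of them. Since such an attacker need not obey a probability law, it is customary to restrict only the time during which it is active and, possibly, how often it switches on \cite{Persis2015}. The basic question is which fraction of blocked transmissions a feedback loop can survive.

Much is known when only measurements are blocked. With state measurements, a predictor placed at the actuator tolerates any fraction of lost samples less than one \cite{Feng2017}, and a finite data rate lowers this fraction by an amount determined by the unstable eigenvalues \cite{Feng2018}. Wakaiki, Cetinkaya, and Ishii \cite{Wakaiki} treated quantized output feedback. One of their conditions involves the DoS duration alone:
\begin{equation}\label{eq:intro}
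\nu_d<\frac{\log(1/\vartheta)}{\log(\vartheta_a/\vartheta)} .
\end{equation}
Here $\vartheta_a$ and $\vartheta$ bound the growth of a weighted maximum norm in one step with and without DoS. They left two problems open: how to choose the norm, and how to deal with a nonideal channel from the controller to the plant.

For attacks on the input channel, sufficient conditions have been obtained from quadratic Lyapunov functions \cite{Persis2015,Cetinkaya2017}, from buffers at the actuator \cite{FengRemote}, and from a deadbeat controller designed jointly with the transmission protocol \cite{Liu2021}. Controllability for loss patterns known in advance was studied in \cite{Jungers2018}. These works do not identify the best that a causal controller can do. For independent random losses the answer is known. A controllable single-input plant is mean-square stabilizable exactly when the loss probability is less than $\prod|\lambda_i|^{-2}$, where $\lambda_i$ are the unstable eigenvalues \cite{Elia2005}. This number tends to one as the sampling period tends to zero, and one might expect the same under DoS. We show that the two situations are very different.

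First, we find the exact threshold $\nu^*$ for plants without eigenvalues on the unit circle. The threshold refers to stabilization for every offset $\Pi_d$, with no bound on the DoS frequency. For a single input, it is the supremum of the right side of \eqref{eq:intro} over all norms on the unstable part of the plant. For several inputs, one must also allow a separate norm on each block of a triangular decomposition. Memory, acknowledgments, knowledge of $\Pi_d$, and randomization do not raise the threshold against an attacker that sees the state. We deduce the exact trade-off between data rate and DoS duration when the output is quantized and both channels are blocked together.

The difficulty lies in the converse. Norms are known to characterize stability and stabilizability under unconstrained switching \cite{Barabanov1988,Blanchini1995,Hu2017}, and we borrow the value iteration of that theory. An attacker with a limited budget, however, can be provoked into spending it, after which a deadbeat controller wins. Our attacker puts a price on each blocked packet and adjusts this price slowly, in the spirit of virtual queues in network optimization \cite{Neely2010}.

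Next, we prove that $\nu^*\le4r/n_+$, where $r$ is the number of inputs and $n_+$ is the number of real eigenvalues larger than one. A similar bound covers complex eigenvalues whose oscillation is limited relative to their growth. Neither bound depends on the sampling period. They extend to holds and buffers, with $r$ the number of stored values, and they limit what any choice of norm can achieve in \eqref{eq:intro}. The proof rests on an inequality of Weyl type for arbitrary norms. It has no multiplicative constant, which is essential because both rates may be arbitrarily close to one. We obtain it by applying Jensen's formula to a perturbation determinant, a method used for counting eigenvalues in Banach spaces in \cite{Demuth2015}.

Finally, we show that no single-input plant with two real eigenvalues larger than one has a threshold above $0.7821\ldots$, and that this constant is optimal. A related obstruction, to arbitrarily fast decay under linear feedback, was found for planar persistently excited systems in \cite{Chitour2010}.

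Section~\ref{sec:model} describes the system and the attacks. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:bounds} estimates it. Section~\ref{sec:examples} contains two examples. The eigenvalue inequality is proved in the appendix.

\subsubsection*{Notation}
We write $\Z_+$ for the nonnegative integers, $|\cdot|$ for a Euclidean norm, and $\dist$ for the Euclidean distance. The largest absolute row sum of a matrix $G$ is $\|G\|_\infty$. Eigenvalues are counted with algebraic multiplicity and are called unstable if their modulus exceeds one. For a real linear map $T$, let $n_+(T)$ be the number of its real eigenvalues larger than one. For $K\ge0$, let $n_K(T)$ be the number of its eigenvalues of the form $e^{\ell+i\theta}$ with $\ell>0$ and $|\theta|\le K\ell$. The letter $c$ denotes positive constants that do not depend on time or on the signals.

\section{Networked control system and DoS attack}\label{sec:model}
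\subsection{Networked control system}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+(1-d_k)Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$, and $y_k\in\R^{n_y}$. We have $d_k=1$ if DoS occurs at time $k$ and $d_k=0$ otherwise. Thus a blocked input is replaced by zero. Actuators that store inputs are considered in Section~\ref{sec:buffer}. The controller has access to the state, except in Section~\ref{sec:quant}.

Let $X_s\subset\R^{n_x}$ be the invariant subspace belonging to the eigenvalues of modulus at most one. The \emph{unstable part} of the plant consists of the space $X:=\R^{n_x}/X_s$, the map $A_u$ induced on it by $A$, and the image $\cB\subset X$ of the range of $B$. We assume throughout that $n:=\dim X\ge1$.

\subsection{DoS attack}
We use the duration constraint of \cite{Persis2015} in discrete time.

\begin{assumption}[Duration of DoS attacks]\label{as:dos}
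For an offset $\Pi_d\ge0$ and a duration bound $\nu_d\in[0,1)$,
\begin{equation}\label{eq:dos}
\sum_{j=k}^{k+\tau-1}d_j\le\Pi_d+\nu_d\tau\qquad\forall k,\tau\in\Z_+ .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:weak}
In \cite{Wakaiki}, the inequality \eqref{eq:dos} is required only for $k=0$. That model admits more attacks, so all our impossibility results hold for it as well.
\end{remark}

\section{Exact threshold on DoS duration}\label{sec:threshold}
\subsection{Definition of the threshold}
Let $T$ be a linear map on a finite-dimensional real space and let $\mathcal V$ be a subspace. We call numbers $0<\vartheta<1<\vartheta_a$ \emph{rates} of the pair $(T,\mathcal V)$ if some norm satisfies
\begin{equation}\label{eq:rates}
\|Tx\|\le\vartheta_a\|x\|,\qquad \min_{v\in\mathcal V}\|Tx+v\|\le\vartheta\|x\|\qquad\forall x .
\end{equation}
Put
\[
\nu(\vartheta,\vartheta_a):=\frac{\log(1/\vartheta)}{\log(\vartheta_a/\vartheta)} .
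\]
Then $\nu_d<\nu(\vartheta,\vartheta_a)$ is equivalent to $\vartheta_a^{\nu_d}\vartheta^{1-\nu_d}<1$. Let $\nu_0(T,\mathcal V)$ be the supremum of $\nu(\vartheta,\vartheta_a)$ over all rates of the pair, or zero if it has none.

A \emph{chain} is a strictly increasing sequence $\{0\}=U_0\subset U_1\subset\dots\subset U_p$ of $A_u$-invariant subspaces of $X$. Its $j$th \emph{block} is the pair $(A_j,\cB_j)$, where $A_j$ is the map induced on $U_j/U_{j-1}$ and $\cB_j$ is the image of $\cB\cap U_j$ in this quotient. If $U_p=X$, then
\begin{equation}\label{eq:ranks}
\sum_{j=1}^p\dim\cB_j=\dim\cB\le\rank B .
\end{equation}

\begin{definition}[Threshold]
We set
\[
\nu^*:=\sup\ \min_{1\le j\le p}\nu_0(A_j,\cB_j),
\]
where the supremum is taken over all chains with $U_p=X$.
\end{definition}

A block with $\cB_j=\{0\}$ has no rates, because its eigenvalues are unstable. By \eqref{eq:ranks}, therefore,
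\begin{equation}\label{eq:single}
\nu^*=\nu_0(A_u,\cB)\qquad\text{if }\rank B=1 .
\end{equation}

\subsection{Main result on the threshold}
\begin{theorem}\label{thm:main}
Let $\nu_d\in[0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $A$ has no eigenvalue on the unit circle and that $\nu_d<\nu^*$. Then there is a map $g:\R^{n_x}\to\R^{n_u}$ with $|g(x)|\le c|x|$ and the following property. For every $\Pi_d$ there are $\Omega\ge1$ and $\gamma\in(0,1)$ such that, under Assumption~\ref{as:dos}, the input $u_k=g(x_k+e_k)+\delta_k$ yields
\begin{equation}\label{eq:iss}
|x_k|\le\Omega\Big(\gamma^k|x_0|+\sum_{j<k}\gamma^{k-1-j}\big(|e_j|+|\delta_j|\big)\Big)
\end{equation}
for all $k$, all initial states, and all error sequences $e$ and $\delta$.
\item[(b)] Suppose that $\nu_d>\nu^*$. Then there are an offset $\Pi_d$, a proper subspace $U\supset X_s$ of $\R^{n_x}$, constants $c>0$ and $\gamma>1$, and a rule that determines $d_k$ from $x_0,\dots,x_k$, with the following property. For every $x_0\notin U$ and every input sequence, Assumption~\ref{as:dos} holds and
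\[
|x_k|\ge c\gamma^k\dist(x_0,U)\qquad\forall k\in\Z_+ .
\]
\end{enumerate}
\end{theorem}

The inputs in (b) are arbitrary, so the conclusion holds even for a controller that knows the attack rule. No claim is made for $\nu_d=\nu^*$.

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take a chain with $U_p=X$ whose blocks have rates with $\nu(\vartheta_j,\vartheta_{a,j})>\nu_d$, together with the corresponding norms. Let $\hat U_j\subset\R^{n_x}$ be the preimage of $U_j$. Choosing complements, write $x=(x^0,x^1,\dots,x^p)$, where $x^0\in X_s$ and $x^j\in U_j/U_{j-1}$. In these coordinates $A$ is block upper triangular. Give $X_s$ a norm in which $A$ is a strict contraction.

For $j\ge1$, select $v_j(x^j)\in\cB_j$ with $\|A_jx^j+v_j(x^j)\|\le\vartheta_j\|x^j\|$. Then $\|v_j(x^j)\|\le c\|x^j\|$. A fixed linear map sends $v_j(x^j)$ to an input $g_j(x^j)$ such that $Bg_j(x^j)$ lies in $\hat U_j$ and has $j$th component $v_j(x^j)$. Set $g(x):=\sum_{j\ge1} g_j(x^j)$.

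The term $g_i$ does not act on the components with index larger than $i$. Hence
\[
\|x^j_{k+1}\|\le\theta_{j,k}\|x_k^j\|+c\Big(\sum_{i>j}\|x^i_k\|+|e_k|+|\delta_k|\Big).
\]
Here $\theta_{0,k}$ is a constant less than one, and for $j\ge1$ the factor $\theta_{j,k}$ is $\vartheta_{a,j}$ if $d_k=1$ and $\vartheta_j$ otherwise. By \eqref{eq:dos}, a product of $\tau$ consecutive factors with index $j\ge1$ is at most
\[
(\vartheta_{a,j}/\vartheta_j)^{\Pi_d}\big(\vartheta_{a,j}^{\nu_d}\vartheta_j^{1-\nu_d}\big)^\tau ,
\]
which decays exponentially in $\tau$. Solving the inequalities in the order $j=p,\dots,0$ gives \eqref{eq:iss}.
\end{proof}

We turn to (b). Fix a rational number $\nu'$ with $\nu^*<\nu'<\nu_d$. Consider the chains all of whose blocks satisfy $\nu_0\ge\nu'$, including the chain with $p=0$. Choose one whose last member $U_p$ has the largest dimension. Since $\nu'>\nu^*$, we have $U_p\ne X$. Let $U$ be the preimage of $U_p$ in $\R^{n_x}$.

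It suffices to make the state diverge modulo $U$. Until the end of this proof, we therefore write $X$ for $\R^{n_x}/U$, $n$ for its dimension, $A$ for the induced map, and $\cB$ for the image of the range of $B$. All eigenvalues of $A$ are now unstable. Since the chosen chain cannot be extended, the following holds:
\begin{description}
\item[(P)] Every nonzero $A$-invariant subspace $V\subset X$ satisfies $\nu_0(A|_V,\cB\cap V)<\nu'$.
\end{description}

The first lemma provides a rule that earns a prescribed amount $\mu$ of growth for each blocked packet. We think of $\mu$ as a price.

\begin{lemma}\label{lem:price}
For every $\mu>0$, there are an attack rule and a constant $c$ such that
\[
\log\frac{|x_\tau|}{|x_0|}\ge\mu\sum_{k<\tau}(d_k-\nu')-c
\]
for all $x_0\ne0$, all input sequences, and all $\tau\in\Z_+$.
\end{lemma}
\begin{proof}
Put $\alpha:=e^{\mu(1-\nu')}$ and $\beta:=e^{-\mu\nu'}$, so that $\nu(\beta,\alpha)=\nu'$. Define a nondecreasing sequence of norms by $W_0(x):=|x|$ and
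\[
W_{t+1}(x):=\max\Big\{|x|,\ \frac{W_t(Ax)}{\alpha},\ \min_{v\in\cB}\frac{W_t(Ax+v)}{\beta}\Big\}.
\]
Let $W_\infty:=\sup_tW_t$. The set $V$ on which $W_\infty$ is finite is a subspace, and $W_\infty$ is a norm on it. Since $W_\infty(Ax)\le\alpha W_\infty(x)$, this subspace is invariant.

For $x\in V$, there are $v_t\in\cB$ with $W_t(Ax+v_t)\le\beta W_\infty(x)$. They are bounded because $W_t\ge W_0$, so a subsequence converges to some $v\in\cB$. For fixed $s$, we have $W_s(Ax+v_t)\le\beta W_\infty(x)$ whenever $t\ge s$. Passing to the limit and then taking the supremum over $s$, we obtain
\[
W_\infty(Ax+v)\le\beta W_\infty(x).
\]
In particular, both $Ax+v$ and $Ax$ lie in $V$, and so $v\in\cB\cap V$. Thus $\beta,\alpha$ are rates of $(A|_V,\cB\cap V)$, and (P) forces $V=\{0\}$.

By compactness of the unit sphere, there is $t$ with $W_t(x)>|x|$ for all $x\neq0$. Put $W:=W_t$. From $W\le W_{t+1}$ we see that every $x$ satisfies
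\[
W(Ax)\ge\alpha W(x)\qquad\text{or}\qquad\min_{v\in\cB}W(Ax+v)\ge\beta W(x).
\]
Set $d_k=1$ exactly when $x_k$ satisfies the first inequality. Then $W(x_{k+1})\ge e^{\mu(d_k-\nu')}W(x_k)$ for every input. The equivalence of norms finishes the proof.
\end{proof}

This rule may block too many packets. The next one respects a budget, but guarantees only that the state decays no faster than exponentially.

\begin{lemma}\label{lem:survive}
There are an attack rule and a constant $b>0$ such that
\[
\sum_{k<\tau}d_k\le n+\nu'\tau,\qquad |x_\tau|\ge e^{-b\tau}|x_0|
\]
for all $x_0\ne0$, all input sequences, and all $\tau\in\Z_+$.
\end{lemma}
\begin{proof}
Let $\pi$, the remaining budget, range over the discrete group $\Z+\nu'\Z$. Define subspaces by $Z^t_\pi:=X$ for $\pi<0$ and, for $\pi\ge0$, by $Z_\pi^0:=\{0\}$ and
\begin{equation}\label{eq:Z}
Z^{t+1}_\pi:=\big\{x:\ Ax\in Z^t_{\pi+\nu'-1}\ \text{ and }\ Ax\in Z^t_{\pi+\nu'}+\cB\big\}.
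\end{equation}
By induction, $Z_\pi^t$ is nondecreasing in $t$, nonincreasing in $\pi$, and zero for $\pi\ge t$. Monotonicity in $t$ gives
\begin{equation}\label{eq:Zinc}
AZ^t_\pi\subset Z^t_{\pi+\nu'-1}\cap(Z^t_{\pi+\nu'}+\cB)\qquad\forall\pi\ge0 .
\end{equation}

We claim that $Z^t_n=\{0\}$ for every $t$. Otherwise the $n+1$ nested subspaces $Z_0^t,Z_1^t,\dots,Z_n^t$ are nonzero, and so $Z_m^t=Z_{m+1}^t=:V$ for some integer $0\le m<n$. The inclusion \eqref{eq:Zinc} at $\pi=m+1$ shows that $V$ is invariant. Put $F_\pi:=Z^t_\pi\cap V$. This is $V$ for $\pi\le m+1$ and $Z_\pi^t$ for $\pi\ge m$. Hence \eqref{eq:Zinc} yields, for all $\pi$,
\[
AF_\pi\subset F_{\pi+\nu'-1},\qquad AF_\pi\subset F_{\pi+\nu'}+(\cB\cap V).
\]
Choose a basis $\{f_i\}$ of $V$ and numbers $\pi_i$ such that $F_\pi$ is spanned by the $f_i$ with $\pi_i\ge\pi$. For $\mu>0$, consider the norm $\|\sum a_if_i\|:=\sum|a_i|e^{-\mu\pi_i}$. It is enough to check \eqref{eq:rates} for this norm on the basis vectors. Doing so, we find that $(A|_V,\cB\cap V)$ has the rates $ce^{-\mu\nu'}$ and $ce^{\mu(1-\nu')}$ for all large $\mu$, with $c$ independent of $\mu$. Letting $\mu\to\infty$ gives $\nu_0(A|_V,\cB\cap V)\ge\nu'$, contrary to (P). This proves the claim.

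Only finitely many indices lie in $[0,n]$. The iteration therefore becomes stationary at a family $Z_\pi$ that is a fixed point of \eqref{eq:Z} and vanishes for $\pi\ge n$. Two seminorms with the same kernel are equivalent, so there is $b>0$ such that, for all $x$ and all $\pi\in[0,n]$,
\[
\max\big\{\dist(Ax,Z_{\pi+\nu'-1}),\ \dist(Ax,Z_{\pi+\nu'}+\cB)\big\}\ge e^{-b}\dist(x,Z_\pi).
\]

Start with $\pi(0):=n$. At time $k$, set $d_k=1$ if the first distance on the left is strictly larger than the second at $(x,\pi)=(x_k,\pi(k))$, and set $d_k=0$ otherwise. Update
\[
\pi(k+1):=\min\{n,\ \pi(k)+\nu'-d_k\}.
\]
If $d_k=1$, then $Z_{\pi(k)+\nu'-1}\ne X$. Thus $\pi(k)$ stays nonnegative, which gives the first assertion. Moreover, $\dist(x_k,Z_{\pi(k)})$ equals $|x_0|$ at $k=0$ and is multiplied by at least $e^{-b}$ at each step. This gives the second.
\end{proof}

It remains to combine these rules.

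\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $\varepsilon:=(\nu_d-\nu')/2$ and $s_k:=\sum_{i<k}(d_i-\nu_d)$. Choose $\mu_0>0$ such that all eigenvalues of $A$ have modulus larger than $e^{\mu_0}$. Let $\mu_j:=(1+\varepsilon/4)^j\mu_0$, and choose $J\ge1$ with $\mu_J\varepsilon\ge b$.

We use $J+1$ rules. Rule $0$ blocks every packet. For $0<j<J$, rule $j$ is that of Lemma~\ref{lem:price} with $\mu=\mu_j$. Rule $J$ is that of Lemma~\ref{lem:survive}. There is a constant $c$ such that rule $j$, started at time $k$ and used for $\tau$ steps, gives
\begin{equation}\label{eq:gain}
\log\frac{|x_{k+\tau}|}{|x_k|}\ge\mu_j\,(s_{k+\tau}-s_k+\varepsilon\tau)-c .
\end{equation}
Indeed, for $j=0$ the expression in parentheses is at most $\tau$. For $0<j<J$ it is at most $\sum_{i=k}^{k+\tau-1}(d_i-\nu')$. For $j=J$ it is at most $n-\varepsilon\tau$.

Choose $\Delta>n+2$ so large that
\begin{equation}\label{eq:Delta}
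\mu_j(1+\varepsilon/2)(\Delta-1)-c\ \ge\ c_j:=\mu_{j+1}(\Delta+2)+c\qquad(0\le j<J).
\end{equation}
The attack proceeds in stages, beginning at level $0$. A stage at level $j$ starts rule $j$ afresh. It ends as soon as $s_k\ge(j+1)\Delta$ or $s_k\le(j-1)\Delta$, and the next stage then has level $j+1$ or $j-1$, respectively. A stage may last forever.

Since $|s_{k+1}-s_k|\le1$, a stage at level $j$ begins with $|s_k-j\Delta|\le1$. Under rule $0$ the sequence $s_k$ increases, and under rule $J$ it rises at most $n$ above its starting value. The level thus remains in $\{0,\dots,J\}$, and $s_k$ remains in $[-\Delta-1,(J+1)\Delta+1]$. Hence \eqref{eq:dos} holds with $\Pi_d=(J+2)\Delta+2$.

Consider a completed stage of length $\tau$. If it leads from level $j$ to $j+1$, then the increment of $s_k$ is at least $\Delta-1$, and so is $\tau$. By \eqref{eq:gain} and \eqref{eq:Delta}, the increment of $\log|x_k|$ is at least $c_j+\mu_0\varepsilon\tau/2$. If it leads from $j+1$ to $j$, then the increment of $s_k$ is at least $-(\Delta+2)$, and that of $\log|x_k|$ is at least $-c_j+\mu_0\varepsilon\tau/2$.

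Up to any time, there are at least as many passages from $j$ to $j+1$ as from $j+1$ to $j$. The terms $\pm c_j$ therefore have a nonnegative sum. Applying \eqref{eq:gain} also to the unfinished stage, we conclude that
\[
\log\frac{|x_k|}{|x_0|}\ge\frac{\mu_0\varepsilon}{2}\,k-\mu_J(\Delta+2)-c\qquad\forall k\in\Z_+ .\qedhere
\]
\end{proof}

\begin{remark}
For a single input, the proof of (a) involves only one unstable block. If $e=0$ and $\delta=0$, it then uses \eqref{eq:dos} only with $k=0$. For single-input plants without eigenvalues on the unit circle, $\nu^*$ is thus also the threshold for exponential convergence under the DoS model of Remark~\ref{rem:weak}.
\end{remark}

\subsection{Output quantization and DoS on both channels}\label{sec:quant}
Suppose now that $d_k=1$ blocks the output channel as well. At each time an encoder sends one of $N\ge2$ symbols. It may use $y_0,\dots,y_k$, and it learns $d_0,\dots,d_{k-1}$ from acknowledgments. The input $u_k$ is a function of the symbols received so far and of their arrival times. A bound $|x_0|\le E_0$ with $E_0>0$ is known.

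\begin{corollary}\label{cor:quant}
Suppose that $(C,A)$ is observable and that $A$ has no eigenvalue on the unit circle. Put $h:=\log|\det A_u|$ and
\[
\nu^*_N:=\min\Big\{\nu^*,\ 1-\frac{h}{\log N}\Big\}.
\]
If $\nu_d<\nu_N^*$, then for every $\Pi_d$ some encoder and controller make $x_k$ converge exponentially to zero under Assumption~\ref{as:dos}. They can be chosen so that the input channel also has a finite alphabet. If $\nu_d>\nu_N^*$, then for some $\Pi_d$ no encoder and controller keep all trajectories bounded.
\end{corollary}
\begin{proof}
We combine Theorem~\ref{thm:main} with the standard data-rate arguments of \cite{Tatikonda2004,Feng2018}.

Let $\nu_d<\nu_N^*$. The encoder can reproduce the applied inputs, and so it knows $x_0$ after $n_x$ steps. It then sends the $N$-ary digits of the suitably scaled unstable coordinates of $x_0$ in a real Jordan basis, repeating each digit until it arrives. A coordinate with eigenvalue $\lambda$ receives the fraction $\log|\lambda|/h$ of the delivered digits, up to a bounded number.

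The controller estimates the stable coordinates of $x_0$ by zero and propagates its estimate through \eqref{eq:plant}. At least $(1-\nu_d)k-\Pi_d-n_x$ digits arrive before time $k$. The error due to the above coordinate is then at most
\[
cE_0(k+1)^{n_x}|\lambda|^{k(1-(1-\nu_d)\log N/h)} .
\]
Hence $|\hat x_k-x_k|\le cE_0\gamma_1^k$ for some $\gamma_1<1$, which we take larger than the $\gamma$ in \eqref{eq:iss}.

Let $u_k$ be a point of the grid $E_0\gamma_1^k\Z^{n_u}$ nearest to $g(\hat x_k)$. By \eqref{eq:iss}, both $|x_k|$ and $|u_k|$ are at most $cE_0\gamma_1^k$. Only a bounded number of grid points is therefore needed at each time.

Conversely, if $\nu_d>\nu^*$, then Theorem~\ref{thm:main}(b) applies. If $(1-\nu_d)\log N<h$, take $\Pi_d=1$ and $d_k=\lfloor(k+1)\nu_d\rfloor-\lfloor k\nu_d\rfloor$. At most $N^{(1-\nu_d)k+1}$ input sequences of length $k$ can occur. For fixed $M$, the initial states with $|x_0|\le E_0$ and $|x_k|\le M$ thus lie in a set of volume at most $cN^{(1-\nu_d)k}e^{-hk}$. This volume tends to zero, so almost every trajectory is unbounded.
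\end{proof}

\section{Bounds on the threshold}\label{sec:bounds}
\subsection{Main result on the number of unstable modes}
\begin{theorem}\label{thm:dim}
Let $r:=\rank B$. For every plant and every $K\ge0$,
\[
n_+(A)\,\nu^*\le4r,\qquad n_K(A)\,\nu^*\le7(2+K^2)\,r .
\]
If the unstable part is controllable with controllability index $\eta$, then $\nu^*\ge1/\eta$. In particular, a stabilizable single-input plant whose $n$ unstable eigenvalues are real and positive satisfies
\[
\frac1n\le\nu^*\le\frac4n .
\]
\end{theorem}

Suppose that $A=e^{A_ct}$ comes from sampling with period $t$. Every positive eigenvalue of $A_c$ contributes to $n_+(A)$, and every eigenvalue with $\operatorname{Re}\lambda>0$ and $|\operatorname{Im}\lambda|\le K\operatorname{Re}\lambda$ contributes to $n_K(A)$. The resulting upper bounds hold for all sampling periods. Section~\ref{sec:osc} shows that the restriction on oscillation cannot be removed.

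The lower bound is the familiar deadbeat estimate. The upper bounds come from the following inequality, whose proof is deferred to the appendix.

\begin{proposition}\label{prop:weyl}
Let $T$ be a linear map on a finite-dimensional real normed space $E$, and let $H\subset E$ be a subspace of codimension $r$. Suppose that $0<\vartheta<1<\vartheta_a$ and
\[
\|T\xi\|\le\vartheta_a\|\xi\|\quad\forall\xi\in E,\qquad \|T\xi\|\le\vartheta\|\xi\|\quad\forall\xi\in H .
\]
Then $n_+(T)\,\nu(\vartheta,\vartheta_a)\le4r$, and $n_K(T)\,\nu(\vartheta,\vartheta_a)\le7(2+K^2)r$ for every $K\ge0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Take a chain with $U_p=X$, and let $\vartheta,\vartheta_a$ be rates of its $j$th block. In the dual norm, the adjoint of $A_j$ has norm at most $\vartheta_a$. If a functional $\xi$ vanishes on $\cB_j$, then \eqref{eq:rates} gives $|\xi(A_jx)|\le\vartheta\|\xi\|\|x\|$. These functionals form a subspace of codimension $\dim\cB_j$. By Proposition~\ref{prop:weyl},
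\[
n_+(A_j)\,\nu_0(A_j,\cB_j)\le4\dim\cB_j .
\]
Summing over $j$ and using \eqref{eq:ranks} proves the first bound. The second follows in the same way.

If $\nu_d<1/\eta$, then every admissible attack leaves $\eta$ consecutive steps unblocked. During these steps a deadbeat feedback brings the unstable part to zero, and it remains there. The state then grows at most polynomially, and Theorem~\ref{thm:main}(b) implies $\nu_d\le\nu^*$.
\end{proof}

\begin{remark}[Choice of the norm in \cite{Wakaiki}]
In \cite{Wakaiki}, the condition \eqref{eq:intro} is used with
\[
\vartheta_a=\|RAR^{-1}\|_\infty,\qquad \vartheta\ge\|R(A-LC)R^{-1}\|_\infty ,
\]
where the observer gain $L$ and the invertible matrix $R$ are free. Since $A=A-LC$ on $\ker C$, Proposition~\ref{prop:weyl} applies with $H=\ker C$. No choice of $L$ and $R$ makes the right side of \eqref{eq:intro} larger than $4n_y/n_+(A)$. In particular, a deadbeat gain does not in general bring it close to one, since $\vartheta_a$ must increase as $\vartheta$ decreases.
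\end{remark}

\begin{remark}[DoS frequency]
The number of DoS intervals never exceeds the number of blocked steps. The attack in Theorem~\ref{thm:main}(b) thus also obeys the frequency bound $\nu_f=\nu_d$. A sufficiently small frequency bound, on the other hand, removes the limitation. If $\nu_d+(\eta-1)\nu_f<1$, then $\eta$ consecutive packets eventually arrive \cite{Wakaiki}, and deadbeat feedback brings the unstable part to zero.
\end{remark}

\subsection{Actuators with a hold or a buffer}\label{sec:buffer}
Let the actuator store a vector $z_k\in\R^r$, which is overwritten by each packet $v_k$ that arrives:
\begin{equation}\label{eq:act}
x_{k+1}=Ax_k+BC_az_k,\qquad z_k=(1-d_k)v_k+d_kA_az_{k-1},\qquad z_{-1}=0 .
\end{equation}
We assume that $A_a$ has no unstable eigenvalue. A hold corresponds to $A_a=C_a=I$. For a single input, a \emph{buffer of length $r$} is the case where $A_a$ is the nilpotent shift and $C_a$ reads the first entry.

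\begin{corollary}\label{cor:buffer}
\begin{enumerate}
\item[(a)] If $n_+(A)\nu_d>4r$, then for some $\Pi_d$ there is an attack rule satisfying Assumption~\ref{as:dos} under which $(x_k,z_{k-1})$ diverges exponentially, for almost every $x_0$ and every sequence of packets.
\item[(b)] Suppose that the plant has one input, is stabilizable, and has no eigenvalue on the unit circle. With a buffer of length $r\le n$, one controller makes $(x_k,z_k)$ converge to zero for every $\Pi_d$ and every $\nu_d<r/n$.
\end{enumerate}
\end{corollary}

If the unstable eigenvalues in (b) are real and positive, the buffer length needed to withstand $\nu_d$ thus lies between $\nu_dn/4$ and $\lfloor\nu_dn\rfloor+1$.

\begin{proof}
(a) With the state $(x_k,z_{k-1})$ and the input $v_k-A_az_{k-1}$, the system \eqref{eq:act} has the form \eqref{eq:plant}, with matrices
\[
\begin{bmatrix}A&BC_aA_a\\0&A_a\end{bmatrix},\qquad\begin{bmatrix}BC_a\\I_r\end{bmatrix}.
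\]
Apply Theorems~\ref{thm:dim} and \ref{thm:main}(b). The unstable invariant subspace of this system lies in $\{z=0\}$ and is not contained in $U$. Hence $(x_0,0)\notin U$ for almost every $x_0$.

(b) Take a feedback gain that depends only on the unstable part and is deadbeat for it. Let each packet contain the next $r$ inputs that this gain generates along the predicted trajectory. Call a time $k\ge r-1$ \emph{empty} if $d_{k-r+1}=\dots=d_k=1$. At all other times $k\ge r-1$, the applied input equals the deadbeat feedback.

If $k<k'$ are empty and $k'-k\le n$, then the number of blocked steps in $(k,k']$ is at least $\min\{k'-k,r\}\ge r(k'-k)/n$. Since $\nu_d<r/n$, there must be $n$ consecutive times that are not empty. After them, the unstable part and all further inputs vanish.
\end{proof}

\subsection{Plants with two unstable modes}
Let $\kappa=3.5911\ldots$ be the solution of $\kappa\log\kappa=\kappa+1$. The line $t\mapsto t-1$ is tangent to the graph of $e^{t/\kappa}$ at $t=\kappa+1$, and so
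\begin{equation}\label{eq:tangent}
t-1\le e^{t/\kappa}\qquad\forall t\in\R .
\end{equation}

\begin{theorem}\label{thm:two}
Suppose that $\rank B=1$.
\begin{enumerate}
\item[(a)] Let the unstable part be controllable and two-dimensional, with eigenvalues $\lambda_1,\lambda_2$. Then $\nu^*$ is the supremum of $\nu(\vartheta,\vartheta_a)$ over all $0<\vartheta<1<\vartheta_a$ for which the recurrence $q_{k+2}=(\lambda_1+\lambda_2)q_{k+1}-\lambda_1\lambda_2q_k$ has a real solution with
\begin{equation}\label{eq:q}
q_0=1,\qquad|q_k|\le\vartheta\vartheta_a^{k-1}\quad\forall k\ge1 .
\end{equation}
\item[(b)] If $n_+(A)\ge2$, then $\nu^*\le\kappa/(1+\kappa)=0.7821\ldots$.
\item[(c)] In the setting of (a), $\nu^*\to\kappa/(1+\kappa)$ as $\lambda_1$ and $\lambda_2$ tend to one through real values larger than one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use \eqref{eq:single}. Let $\xi$ be a functional with kernel $\cB$. Given a norm with rates $\vartheta,\vartheta_a$, scale $\xi$ to have dual norm one, and take $\bar x$ with $\|\bar x\|=\xi(\bar x)=1$. Then $q_k:=\xi(A_u^k\bar x)$ satisfies the recurrence and \eqref{eq:q}.

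Conversely, let $q$ be such a solution. Controllability makes $\xi$ and $\xi A_u$ independent, so $q_k=\xi(A_u^k\bar x)$ for some $\bar x$. Since $|q_1|<1$, the vector $\bar x$ is not an eigenvector, and $\bar x,A_u\bar x$ form a basis. Consequently
\[
\|x\|:=\sup_{k\ge1}\vartheta_a^{1-k}|\xi(A_u^kx)|
\]
is finite and defines a norm. It satisfies $\|A_ux\|\le\vartheta_a\|x\|$ and $\|\bar x\|\le\vartheta$. For each $x$, there is $v\in\cB$ with $A_ux+v=\xi(A_ux)\bar x$, and this vector has norm at most $\vartheta\|x\|$. Note that $v$ depends linearly on $x$.

(b) Let $\vartheta=e^{-b}$ and $\vartheta_a=e^a$ be rates of $(A_u,\cB)$. We must show that $a\ge b/\kappa$. Pass to a two-dimensional quotient with real eigenvalues $\lambda_1,\lambda_2>1$. The quotient norm has the same rates. The first paragraph of the proof, applied to any nonzero functional that vanishes on the image of $\cB$, gives a solution of the recurrence satisfying \eqref{eq:q}.

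We have $q_{k+1}-\lambda_1q_k=\lambda_2^k(q_1-\lambda_1)\le\vartheta-\lambda_1$, that is,
\[
q_{k+1}-1\le\lambda_1(q_k-1)-(1-\vartheta).
\]
By induction, $q_k\le1-k(1-\vartheta)$. Taking $k=j+1$ in \eqref{eq:q}, we obtain
\[
j(e^b-1)-1\le e^{aj}\qquad\forall j\ge1 .
\]
It remains to find $j$ for which the left side is at least $e^{bj/\kappa}$. If $b\ge2$, then $j=1$ works. Otherwise choose $j\ge1$ with $bj=\kappa+1+\delta$ and $|\delta|\le b/2$. Then
\[
e^{bj/\kappa}=\kappa e^{\delta/\kappa}\le\kappa+\delta+\frac{\delta^2}{\kappa}\le bj-1+\frac{jb^2}{2}\le j(e^b-1)-1 .
\]

(c) Fix $\vartheta\in(0,1)$ and $\vartheta_a>\exp((1/\vartheta-1)/\kappa)$, and set $q_0=1$, $q_1=\vartheta$. For $\lambda_1=\lambda_2=1$, the solution is $q_k=\vartheta-(k-1)(1-\vartheta)$. By \eqref{eq:tangent}, it satisfies the inequalities in \eqref{eq:q} strictly for $k\ge2$.

For $\lambda_1,\lambda_2\ge1$, each $q_k$ is continuous in $(\lambda_1,\lambda_2)$, and $|q_k|\le2k\max\{\lambda_1,\lambda_2\}^k$ for $k\ge1$. Thus \eqref{eq:q} persists when $\lambda_1,\lambda_2$ are close to one. Taking $\vartheta$ close to one and $\vartheta_a$ close to its lower limit makes $\nu(\vartheta,\vartheta_a)$ arbitrarily close to $\kappa/(1+\kappa)$. Together with (b), this proves (c).
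\end{proof}

\section{Numerical examples}\label{sec:examples}
\subsection{A weakly unstable second-order plant}
Let
\[
A=1.01\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
By \eqref{eq:tangent}, the sequence $q_k=1.01^k(1-k/10)$ satisfies \eqref{eq:q} with $\vartheta=0.909$ and $\vartheta_a=1.01e^{1/(9\kappa)}\approx1.0417$. The feedback constructed in the proof of Theorem~\ref{thm:two}(a) is
\[
u_k=-\begin{bmatrix}0.101&1.111\end{bmatrix}x_k ,
\]
and it withstands every $\nu_d\le0.699$. No controller withstands $\nu_d=0.783$ for all offsets. By contrast, independent random losses can be tolerated in mean square up to the probability $1.01^{-4}\approx0.961$.

General norms are needed here. If the norm in \eqref{eq:rates} is quadratic, then the singular values of $A$ in that norm are at most $\vartheta_a$ and $\vartheta$. Hence $\vartheta_a\vartheta\ge\det A>1$, and $\nu(\vartheta,\vartheta_a)<1/2$.

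\subsection{Oscillatory plants}\label{sec:osc}
Let $O$ be an orthogonal matrix of any order such that no ratio of two distinct eigenvalues is a root of unity. Let $B$ be a unit vector with $(O,B)$ controllable, and put $A=\lambda O$ with $\lambda>1$. We show that $\nu^*\to1$ as $\lambda\to1$. Thus the number of unstable eigenvalues alone does not bound the threshold.

The feedback $u_k=-B^\top Ax_k$ gives
\[
x_{k+1}=\lambda G_kx_k,\qquad G_k:=(I-(1-d_k)BB^\top)O ,
\]
and no $G_k$ increases the Euclidean norm. By Schmidt's theorem \cite{Schmidt1999}, a nonzero linear recurrence sequence whose characteristic roots satisfy the above condition on ratios has at most $Z$ zeros, where $Z$ depends only on its order. This applies to $B^\top O^kx$ for every $x\ne0$.

Fix $\nu_d<1$ and an integer $M>2Z/(1-\nu_d)$. If $|G_{M-1}\cdots G_0x|=|x|$, then $B^\top O^{k+1}x=0$ at every unblocked time $k<M$. A product with more than $Z$ unblocked steps therefore has norm less than one. There are finitely many such products, so their norms are at most some $\gamma\in(0,1)$.

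Divide time into intervals of length $M$. Asymptotically, a fraction at least $(1-\nu_d)/2$ of them contains more than $Z$ unblocked steps, whatever the offset. The state thus converges if $\lambda^M\gamma^{(1-\nu_d)/2}<1$. For such $\lambda$, Theorem~\ref{thm:main}(b) gives $\nu^*\ge\nu_d$.

\section{Conclusion}
For linear plants without eigenvalues on the unit circle, we characterized the DoS duration on the input channel that can be tolerated for every offset. Static feedback reaches every value below this threshold, and no controller exceeds it. Real positive unstable eigenvalues impose a limit that depends only on their number and on the number of inputs. Fast sampling does not remove this limit, and for a single input the buffer needed to overcome it is proportional to that number.

The best constant in the bound $n_+(A)\nu^*\le4r$ lies between $2\kappa/(1+\kappa)>1.56$ and $4$, and we do not know its value. The exact region under joint bounds on duration and frequency also remains open.

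\appendix
\section{Proof of Proposition \ref{prop:weyl}}
If $r=0$, then $T$ has no unstable eigenvalue, so we assume $r\ge1$. Every norm on $E$ can be approximated by a maximum of finitely many absolute values of linear functionals. After an arbitrarily small increase of $\vartheta$ and $\vartheta_a$, we may therefore regard $E$ as a subspace of some $\R^p$ with the maximum norm.

Put $\nu:=\nu(\vartheta,\vartheta_a)$ and $\mu:=\log(\vartheta_a/\vartheta)$, and replace $T$ by $T/\vartheta$. Then
\[
\|T\|\le e^\mu,\qquad\|T|_H\|\le1 .
\]
The eigenvalues to be counted become numbers $e^{\ell+i\theta}$ with
\begin{equation}\label{eq:ell}
\nu\mu\le\ell\le\mu ,
\end{equation}
where $\theta=0$ for the first assertion and $|\theta|\le K\ell$ for the second.

Fix $s\ge5\mu/4$, and set $w_0:=e^{-s}$ and $\rho:=1-w_0$. We will apply Jensen's formula in the disc $|w-w_0|<\rho$, which touches the unit circle only at $w=1$.

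\begin{lemma}\label{lem:det}
There is a rational function $D$ with no pole in $|w|<1$ such that $D(w_0)=1$ and the following hold. For each unstable eigenvalue $\lambda$ of $T$, the function $D$ vanishes at $1/\lambda$ with at least the multiplicity of $\lambda$. Moreover,
\begin{equation}\label{eq:Dbound}
|D(w_0+\rho e^{i\varphi})|\le\Big(1+6e^s+\frac{6e^{2s}}{1-\cos\varphi}\Big)^r\qquad(0<\varphi<2\pi).
\end{equation}
\end{lemma}
\begin{proof}
Applying the Hahn--Banach theorem to each coordinate, extend $T|_H$ to a real $p\times p$ matrix $T_0$ with $\|T_0\|_\infty\le1$. Define
\[
P:=(I-w_0T)^{-1}\ \text{ on }E,\qquad P_0:=(I-w_0T_0)^{-1}\ \text{ on }\R^p,\qquad F:=P-P_0|_E .
\]
The map $F:E\to\R^p$ vanishes on $H':=(I-w_0T)H$, which has codimension $r$ in $E$. The Neumann series and the concavity of $t\mapsto1-e^{-t}$ give
\begin{equation}\label{eq:F}
\|F\|\le\frac1{1-e^{\mu-s}}+\frac1\rho\le\Big(\frac{s}{s-\mu}+1\Big)\frac1\rho\le\frac6\rho .
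\end{equation}

The functionals on $E$ that vanish on $H'$ form a space of dimension $r$. Let $S$ be its unit ball. Choose $f_1,\dots,f_r\in S$ whose determinant, with respect to a fixed basis of this space, has the largest absolute value. Write $f:=(f_1,\dots,f_r)^\top$. Then $F=Yf$ for some $p\times r$ matrix $Y$. Extend $f$ row by row to an $r\times p$ matrix $\Gamma$ with $\|\Gamma\|_\infty\le1$. The matrix $\tilde P:=P_0+Y\Gamma$ agrees with $P$ on $E$. Set
\[
D(w):=\frac{\det(wI+(w_0-w)\tilde P)}{\det(wI+(w_0-w)P_0)} .
\]
Clearly $D(w_0)=1$. Since $wI+(w_0-w)P_0=w_0(I-wT_0)P_0$, the denominator has no zero in $|w|<1$. The matrix in the numerator leaves $E$ invariant and equals $w_0(I-wT)P$ there. The numerator is therefore divisible by the polynomial $\det(I-wT)$, which proves the assertion on zeros.

Sylvester's determinant identity gives $D(w)=\det(I_r+\Gamma G(w)Y)$, where
\[
G(w):=\frac{w_0-w}{w_0}\Big(I+(w-w_0)T_0(I-wT_0)^{-1}\Big).
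\]
Now $(I_r+\Gamma GY)f=f+\Gamma GF$. Each row on the right is a complex linear combination of elements of $S$, and the absolute values of its coefficients sum to at most $1+\|G\|_\infty\|F\|$. Expanding the determinant of these rows by multilinearity and using the maximality of $f$, we obtain
\begin{equation}\label{eq:DG}
|D(w)|\le\big(1+\|G(w)\|_\infty\|F\|\big)^r .
\end{equation}
For $w=w_0+\rho e^{i\varphi}$, we have $1-|w|\ge(1-|w|^2)/2=w_0\rho(1-\cos\varphi)$. Hence
\[
\|G(w)\|_\infty\le\frac{\rho}{w_0}\Big(1+\frac{\rho}{1-|w|}\Big)\le\rho\Big(e^s+\frac{e^{2s}}{1-\cos\varphi}\Big).
\]
Together with \eqref{eq:F} and \eqref{eq:DG}, this gives \eqref{eq:Dbound}.
\end{proof}

\begin{lemma}\label{lem:int}
For every $s>0$,
\[
L(s):=\frac1{2\pi}\int_0^{2\pi}\log\Big(1+6e^s+\frac{6e^{2s}}{1-\cos\varphi}\Big)d\varphi\ \le\ \frac{3.2\,s}{1-e^{-s}} .
\]
\end{lemma}
\begin{proof}
For $a\ge b>0$, the mean of $\log(a-b\cos\varphi)$ is $\log\big((a+\sqrt{a^2-b^2})/2\big)$. With $c_1:=1+6e^s$ and $c_2:=6e^{2s}$, it follows that
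\[
L(s)=\log\Big(c_1+c_2+\sqrt{c_2^2+2c_1c_2}\Big).
\]
Sums, products, and square roots preserve log-convexity, so $L$ is convex. The formula also gives $L'\le2$, $L(0)=3.176\ldots$, and $L(1)=4.794\ldots$.

Let $Q(s):=3.2s/(1-e^{-s})$. This function is convex, with $Q(s)\ge3.2+1.6s$ and $Q'(1)=2.11\ldots$. On $[0,1]$, the convexity of $L$ gives $L(s)\le3.2+1.6s\le Q(s)$. On $[1,\infty)$, we have $L'\le2<Q'$, so the inequality persists.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weyl}]
Jensen's formula remains valid for a rational function with zeros or poles on the boundary circle. By Lemmas~\ref{lem:det} and \ref{lem:int}, it gives
\begin{equation}\label{eq:jensen}
\sum_{|\lambda|>1}\max\Big\{0,\ \log\frac{\rho}{|1/\lambda-w_0|}\Big\}\le\frac{3.2\,rs}{\rho},
\end{equation}
where the sum runs over the unstable eigenvalues of $T$.

Let $\lambda=e^{\ell+i\theta}$ with $0<\ell\le\mu$. The function $t\mapsto\log(\rho/(e^{-t}-w_0))$ vanishes at $0$ and has derivative at least $1/\rho$ on $[0,s)$. Furthermore,
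\[
|1/\lambda-w_0|^2=(e^{-\ell}-w_0)^2\Big(1+\frac{\sin^2(\theta/2)}{\sinh^2((s-\ell)/2)}\Big).
\]
Therefore
\begin{equation}\label{eq:green}
\log\frac{\rho}{|1/\lambda-w_0|}\ge\frac{\ell}{\rho}-\frac{\theta^2}{2(s-\mu)^2}.
\end{equation}

For the first assertion, take $s=5\mu/4$. By \eqref{eq:jensen} and \eqref{eq:green}, the sum of $\ell$ over the counted eigenvalues is at most $4r\mu$.

For the second, take $s=(2+K^2)\mu$. Since $\theta^2\le K^2\ell\mu$ and $\rho\le s$,
\[
\frac{\theta^2}{2(s-\mu)^2}\le\frac{\ell}{2s}\cdot\frac{K^2(2+K^2)}{(1+K^2)^2}\le\frac{\ell}{2\rho}.
\]
The sum of $\ell$ is then at most $6.4(2+K^2)r\mu$.

In both cases, every term of the sum is at least $\nu\mu$ by \eqref{eq:ell}. Dividing by $\mu$ proves the proposition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Barabanov1988}
{\sc N.~E. Barabanov}, {\em Lyapunov indicator of discrete inclusions I--III}, Autom. Remote Control, 49 (1988).

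\bibitem{Blanchini1995}
{\sc F.~Blanchini}, {\em Nonquadratic Lyapunov functions for robust control}, Automatica, 31 (1995), pp.~451--461.

\bibitem{Cetinkaya2017}
{\sc A.~Cetinkaya, H.~Ishii, and T.~Hayakawa}, {\em Networked control under random and malicious packet losses}, IEEE Trans. Automat. Control, 62 (2017), pp.~2434--2449.

\bibitem{Chitour2010}
{\sc Y.~Chitour and M.~Sigalotti}, {\em On the stabilization of persistently excited linear systems}, SIAM J. Control Optim., 48 (2010), pp.~4032--4055.

\bibitem{Demuth2015}
{\sc M.~Demuth, F.~Hanauska, M.~Hansmann, and G.~Katriel}, {\em Estimating the number of eigenvalues of linear operators on Banach spaces}, J. Funct. Anal., 268 (2015), pp.~1032--1052.

\bibitem{Persis2015}
{\sc C.~De~Persis and P.~Tesi}, {\em Input-to-state stabilizing control under denial-of-service}, IEEE Trans. Automat. Control, 60 (2015), pp.~2930--2944.

\bibitem{Elia2005}
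{\sc N.~Elia}, {\em Remote stabilization over fading channels}, Systems Control Lett., 54 (2005), pp.~237--249.

\bibitem{Feng2018}
{\sc S.~Feng, A.~Cetinkaya, H.~Ishii, P.~Tesi, and C.~De~Persis}, {\em Data rates for stabilizing control under denial-of-service attacks}, arXiv:1809.04892, 2018.

\bibitem{FengRemote}
{\sc S.~Feng and P.~Tesi}, {\em Networked control systems under denial-of-service: Co-located vs.\ remote architectures}, Systems Control Lett., 108 (2017), pp.~40--47.

\bibitem{Feng2017}
{\sc S.~Feng and P.~Tesi}, {\em Resilient control under denial-of-service: Robust design}, Automatica, 79 (2017), pp.~42--51.

\bibitem{Hu2017}
{\sc J.~Hu, J.~Shen, and D.~Lee}, {\em Resilient stabilization of switched linear control systems against adversarial switching}, IEEE Trans. Automat. Control, 62 (2017), pp.~3820--3834.

\bibitem{Jungers2018}
{\sc R.~M. Jungers, A.~Kundu, and W.~P. M.~H. Heemels}, {\em Observability and controllability analysis of linear systems subject to data losses}, IEEE Trans. Automat. Control, 63 (2018), pp.~3361--3376.

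\bibitem{Liu2021}
{\sc W.~Liu, J.~Sun, G.~Wang, F.~Bullo, and J.~Chen}, {\em Resilient control under quantization and denial-of-service: Co-designing a deadbeat controller and transmission protocol}, arXiv:2103.11862, 2021.

\bibitem{Neely2010}
{\sc M.~J. Neely}, {\em Stochastic Network Optimization with Application to Communication and Queueing Systems}, Morgan \& Claypool, 2010.

\bibitem{Schmidt1999}
{\sc W.~M. Schmidt}, {\em The zero multiplicity of linear recurrence sequences}, Acta Math., 182 (1999), pp.~243--282.

\bibitem{Tatikonda2004}
{\sc S.~Tatikonda and S.~Mitter}, {\em Control under communication constraints}, IEEE Trans. Automat. Control, 49 (2004), pp.~1056--1068.

\bibitem{Wakaiki}
{\sc M.~Wakaiki, A.~Cetinkaya, and H.~Ishii}, {\em Stabilization of networked control systems under DoS attacks and output quantization}, arXiv:1709.08149, 2017.

\end{thebibliography}
\end{document}
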